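# Error Floors of Non-Saturating LDPC Decoders: A Classification of Schedules for Protographs with All Degrees at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trapping-set error floors of variable-regular low-density parity-check (LDPC) codes are commonly attributed to message saturation. We show that the message-passing schedule can cause such a floor by itself, and we determine when it does. We consider exact sum-product decoding on the Gaussian channel, at any signal-to-noise ratio (SNR) above the density evolution threshold. The protograph is connected, has no parallel edges, and has all degrees at least three. The schedule is periodic and updates each edge type once per iteration.

The deciding property is an algebraic condition that we call *balance*. Take random liftings of length $n$ without very small stopping sets, and between $\ln n$ and $n^{o(1)}$ iterations. The average frame error rate decays faster than every power of $n$ if and only if the schedule is balanced. Flooding is balanced exactly when all column weights are equal. A row layered schedule needs, in addition, a consistent ordering of the rows. A column layered schedule is never balanced.

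Consequently, for every variable-regular protograph and every SNR in this setting, there are codes on which flooding fails with probability at most $\exp(-n^c)$, while every column order fails throughout its first $n^c$ iterations with probability at least $1-\exp(-n^c)$. We also prove that scaling messages by their age removes the floor on locally sparse liftings without small stopping sets.

## I. Introduction

The error floor of an LDPC code is caused by small subgraphs of its Tanner graph, called *trapping sets (TSs)* [1]. For the sum-product algorithm (SPA) on the additive white Gaussian noise (AWGN) channel, the standard explanation is the linear state-space model of Sun [2], refined by Schlegel and Zhang [3] and by Butler and Siegel [4]. Wrong messages inside a TS grow at a rate given by a dominant eigenvalue $r$. Correct messages outside it grow as predicted by density evolution (DE). With flooding and constant column weight $d\ge3$, the outside rate is $d-1$, while $r<d-1$ for a connected elementary TS that is not a codeword.

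This suggests that such a TS is corrected once messages are allowed to grow without saturation [2], [5], [6]. Zhang and Siegel [7] proved a version of this statement for variable-regular codes. They assume that the TS is well separated and that every bit outside it is received correctly, and they remark that the irregular case is not straightforward. Sun [2] obtained similar predictions for irregular codes under additional conditions.

Practical decoders often use row layered or column layered (shuffled) schedules, which converge faster than flooding [8], [9]. Farsiabi and Banihashemi extended the state-space model to both kinds of schedule [10], [11]. For saturating SPA, they found that the order of the layers changes the dominant eigenvalue and the floor, and they searched for good orders. On one test code in [11], every column order gives a larger eigenvalue than every row order. Layering can also help, as Raveendran and Vasić showed for Gallager-B decoding [12]. These works leave open whether the floor of a layered decoder is only an effect of saturation, and whether a good order can remove it.

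We answer these questions asymptotically in the block length, for binary base matrices with all row and column weights at least three and for SNRs above the DE threshold. No linearization or Gaussian approximation is used.

1. A *balanced* schedule corrects the whole frame, with overwhelming probability, on locally sparse liftings without small stopping sets. For every other schedule there is a fixed TS, containing no stopping set, whose isolated copies trap the non-saturating decoder with probability bounded away from zero (Theorem 1).
2. We determine which flooding, row layered and column layered schedules are balanced. No column order is balanced (Theorem 2). On suitable codes, replacing flooding by any column order therefore moves the limit of the frame error rate (FER) from zero to one.
3. For all-one base matrices of column weight $d\ge5$, one explicit $(2d,2)$ TS defeats all column orders at all SNRs above the threshold (Theorem 3).
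4. After a burn-in, an age-dependent scaling gives any schedule the guarantee of a balanced one (Theorem 4).

The mechanism is easiest to see on an all-one $d\times q$ base matrix. A check node (CN) essentially forwards its weakest input, and in a column layered decoder this is the oldest one. Correct messages therefore gain a factor of only $(d-1)^{q/(q-1)}$ per iteration. Wrong messages that circulate between two columns pass through two variable nodes (VNs) per iteration, and can gain almost $(d-1)^2$.

Our tail bounds adapt the Bhattacharyya recursion of Lentmaier et al. [13] and the min-sum tree arguments of [14]–[16]. Our failure criterion is related to the equilibrium conditions of Tomasoni, Bellini and Ferrari for saturated min-sum decoding [17]. The idea of comparing internal and external growth rates comes from [2]–[5], and the use of layered transition matrices comes from [10], [11].

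Section II gives the preliminaries. Section III defines balance, states the results and classifies the standard schedules. Section IV controls the messages on a finite graph and proves the positive results. Section V constructs the TSs, and Section VI treats codes and ensembles.

## II. Preliminaries: Liftings, SPA Decoding, Schedules and TSs

Throughout, $\mathbf H_b$ is a binary base matrix with a connected Tanner graph, and **all its row and column weights are at least three**. Let $d_{\max}$ and $q_{\max}$ be the largest column and row weights. A *lifting* of degree $p$ replaces each one by a $p\times p$ permutation matrix, not necessarily circulant, and each zero by a zero matrix. Its block length is $n$. The *type* of an edge is the position $\alpha=(i,j)$ of its block, where $i$ is the row and $j$ the column.

We use binary antipodal signaling over the AWGN channel with noise variance $\sigma^2$. By symmetry, we assume that the all-zero word is sent. The channel log-likelihood ratios (LLRs) $L_v$ are then independent Gaussians with mean $2/\sigma^2$ and variance $4/\sigma^2$.

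A *schedule* is a map $\theta$ from the types to $\{1,\dots,J\}$. An iteration consists of $J$ time steps. A *slot* is a pair $s=(e,t)$, where $e$ is an edge of some type $\alpha$, $t>-J$, and $t\equiv\theta(\alpha)\pmod J$. We write $x(s)$ for the VN to CN message placed on $e$ at time $t$.

Let $v$ be the VN of $e$. Index the other CNs of $v$ by their rows $i$, and index the other VNs of each such CN by their columns $j$. The *input* $s_{ij}$ is the last slot before time $t$ on the corresponding edge. Its *age* $\tau_{ij}\in\{1,\dots,J\}$ is the difference between the two times. For $t\ge1$, SPA computes

$$
x(s)=L_v+\sum_i\ \mathop{\boxplus}_j x(s_{ij}),\qquad x\boxplus y=\ln\frac{1+e^{x+y}}{e^x+e^y}. \tag{1}
$$

The values at times $t\le0$ are either all zero or all equal to the channel LLRs. No message is clipped.

*Flooding* is the case $J=1$. A schedule is *row layered* if $\theta$ is a one-to-one function of the row, and *column layered* if it is a one-to-one function of the column. These are the schedules of [10] and [11], respectively.

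The total LLR $\tilde L_t(v)$ is given by (1) with all CNs of $v$ included, using the messages stored after time $t$. The decision on $v$ in iteration $\ell$ is the sign of $\tilde L_t(v)$ at a prescribed time $t\in[(\ell-1)J,\ell J]$, which may depend on $v$. We write $P_f(\ell)$ for the probability that some decision in iteration $\ell$ is wrong. This definition uses no early termination. Our lower bounds hold under any stopping rule.

Let $X(\alpha,t)$ be the message (1) on a cycle-free graph. The DE threshold $\sigma^*$ is the supremum of the $\sigma$ for which $\mathbb E e^{-X(\alpha,t)/2}\to0$ for all $\alpha$ under flooding. **We always assume $0<\sigma<\sigma^*$.** Then

$$
\mathbb E e^{-X(\alpha,t)/2}\to0\quad\text{under every schedule.} \tag{2}
$$

Indeed, $X(\alpha,t)$ is the posterior LLR given a set of observations that includes all those down to depth $\lfloor t/J\rfloor-1$, and further observations cannot increase the Bhattacharyya parameter [18].

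For a set $\mathcal S$ of VNs, let $G(\mathcal S)$ consist of these VNs, their edges and their CNs. A nonempty $\mathcal S$ is a *stopping set* if $G(\mathcal S)$ has no CN of degree one. It is an $(a,b)$ *elementary TS (ETS)* if $G(\mathcal S)$ is connected, $|\mathcal S|=a$, exactly $b$ CNs have degree one, and the other CNs have degree two. These two kinds of CN are called *unsatisfied* and *mis-satisfied*. An ETS is *leafless (LETS)* if each VN has at least two mis-satisfied CNs. A TS always carries the row and column labels of its nodes, and a *copy* preserves them.

For $k\ge1$, a lifting is *$(R,k)$-sparse* if the nodes within distance $2R$ of any VN induce a graph with at most $k$ independent cycles. It is *$(R,k)$-admissible* if it also has no stopping set of size at most $2k$. Short cycles are allowed. Copies of a TS are *isolated* if their neighborhoods of radius $2R$ are disjoint, and each neighborhood consists of $G(\mathcal S)$ with trees attached.

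The positive constants $c$ and $C$ may change from line to line. They may depend on $\mathbf H_b,\theta,\sigma,k$ and other fixed parameters, but not on $R$, $n$ or the lifting.

## III. Balanced Schedules and the Error Floor

### A. The Balance Condition

For a real function $U$ on slots, define the min-sum operator at times $t\ge1$ by

$$
(\mathcal FU)(s)=\sum_i\min_j U(s_{ij}).
$$

It is monotone, positively homogeneous, and 1-Lipschitz in each single input. Since the sum has at least two terms, for every constant $z\ge0$,

$$
\mathcal F(U+z)\ge\mathcal FU+2z,\qquad \mathcal F(U-z)\le\mathcal FU-2z. \tag{3}
$$

A *window* is a set of $J$ consecutive times. Induction gives the following *comparison principle*: if $U\le\mathcal FU$, $V\ge\mathcal FV$, and $U\le V$ on a window, then $U\le V$ at all later times.

A *profile* is a positive function $M$ of type and time with $M=\mathcal FM$. Let $N$ be the profile with initial values one. For $t\ge0$ we have $1\le N\le d_{\max}^t$. By comparison, $N(\alpha,t+J)\ge2N(\alpha,t)$, and every profile is within constant factors of $N$. Hence every profile satisfies

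$$
M(\alpha,t+lJ)\ge c\,2^lM(\alpha,t)\quad(l\ge0),\qquad M(\alpha,t)\ge c\,2^{t/J}. \tag{4}
$$

**Definition 1.** A schedule is *balanced* if there is a profile $M(\alpha,t)=m(\alpha)\lambda^t$ such that, for every $s$ and $i$, the value $M(s_{ij})$ does not depend on $j$.

In words, the messages can grow geometrically in such a way that a CN sees equally strong inputs whenever it is read. The condition does not involve the channel or the lifting.

### B. Main Results

**Theorem 1.** Fix $\mathbf H_b$, a schedule, and $\sigma<\sigma^*$.

(a) Suppose that the schedule is balanced. For every $k$ there is $c>0$ such that the following holds for all large $R$ and every $(R,k)$-admissible lifting. With probability at least $1-n\exp(-e^{cR})$, all total LLRs are positive at all times $t\ge R/2$.

(b) Suppose that the schedule is not balanced. There are a constant $\pi_0>0$ and an $(a,b)$ LETS $\mathcal S$, with $b\in\{1,2\}$ and containing no stopping set, that have the following property. For every $k$ there is $c>0$ such that, for all large $R$ and every $(R,k)$-sparse lifting with $\nu$ isolated copies of $\mathcal S$, with probability at least

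$$
1-(1-\pi_0)^\nu-n\exp(-e^{cR}), \tag{5}
$$

some VN has a negative total LLR at all times $0\le t\le e^{cR}$.

**Theorem 2.**

(a) No column layered schedule is balanced.

(b) Flooding is balanced if and only if all column weights are equal.

(c) A row layered schedule is balanced if and only if all column weights are equal and the rows can be given integer levels such that the rows of each column, listed in update order, have consecutive increasing levels.

The condition in (c) is an analogue of Young's consistent orderings for Gauss–Seidel iteration [19].

**Example 1.** On an all-one base matrix, every row order is balanced: take the position of a row as its level. The base matrix of the $(640,192)$ code in [11] has column weight five and seven rows, any two of which share a column. Its levels would have to be seven distinct integers with pairwise differences at most four. So on that base matrix flooding is balanced, but none of the $7!$ row orders and none of the $10!$ column orders is.

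The TS in Theorem 1(b) may be large, and it may depend on $\sigma$ and on the schedule. The next result gives a small TS that depends on neither.

Take VNs $v_1,\dots,v_d$ in one column of an all-one $d\times q$ base matrix, and $w_1,\dots,w_d$ in another. Let $v_l$ and $w_{l'}$ share a CN in row $l+l'$ modulo $d$. Split the CN shared by $v_1$ and $w_1$ into two CNs of degree one. The result is a $(2d,2)$ LETS $\mathcal S_d$ of girth eight.

**Theorem 3.** For an all-one base matrix of column weight $d\ge5$, Theorem 1(b) holds with $\mathcal S=\mathcal S_d$, for every column order and every $\sigma<\sigma^*$.

Reordering the columns cannot remove the floor, but a change in the update rule can.

**Theorem 4.** Fix any schedule, any $k$, and $\sigma<\sigma^*$. There is $\epsilon>0$ such that the conclusion of Theorem 1(a) holds for the following decoder. Before time $\lfloor\epsilon R\rfloor+J$, use (1). From then on, multiply each input $x(s_{ij})$ in (1) by $2^{\tau_{ij}/J}/(d_v-1)$, where $d_v$ is the degree of $v$.

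Taking $R$ proportional to $\ln n$ gives two consequences, proved in Section VI.

**Corollary 1.** Fix a schedule and $\sigma<\sigma^*$. Let $\bar P_f$ be the average of $P_f(\ell)$ over all liftings of length $n$ with no stopping set of size at most $\ln\ln n$, where $\ln n\le\ell\le n^{o(1)}$. If the schedule is balanced, then $\bar P_f=O(n^{-C})$ for every $C$. Otherwise, $\bar P_f\ge n^{-C}$ for some $C$ and all large $n$.

**Corollary 2.** Suppose that all column weights are equal, and fix $\sigma<\sigma^*$. There are $c>0$ and liftings with $n\to\infty$ such that, for large $n$:

- flooding has $P_f(\ell)\le\exp(-n^c)$ for all $\ell\ge\ln n$;
- for every column order, with probability at least $1-\exp(-n^c)$, none of the first $n^c$ iterations produces the transmitted word.

For an all-one base matrix of column weight at least five, one sequence of liftings works for all $\sigma<\sigma^*$, with $c$ depending on $\sigma$.

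### C. Proof of Theorem 2

Suppose that $m(\alpha)\lambda^t$ is a balanced profile, and put $\varrho=\lambda^J$. By (4), $\varrho\ge2$.

(a) Take three columns of one row, numbered in update order. Let $m_1,m_2,m_3$ be the profile values stored on their edges to this row at the start of an iteration. Each is multiplied by $\varrho$ when its column is updated. Balance at the three updates requires

$$
m_2=m_3,\qquad \varrho m_1=m_3,\qquad \varrho m_1=\varrho m_2.
$$

Hence $m_3=\varrho m_3$, a contradiction.

In (b) and (c), all edges of a row are updated together, and any two of them are read together by a third column. So a balanced profile has a common value $y_i$ on row $i$ in the first iteration.

(b) For each column, the profile equation says that $(\lambda+1)y_i$ equals the sum of $y$ over the rows of that column. Thus these $y_i$ are equal, and the column weight is $\lambda+1$. Conversely, if all column weights equal $d$, then $(d-1)^t$ is a balanced profile.

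(c) Number the rows of a column $1,\dots,d$ in update order. The profile equations are

$$
y_l=\sum_{l'<l}y_{l'}+\varrho^{-1}\sum_{l'>l}y_{l'},\qquad 1\le l\le d.
$$

Put $\chi=2\varrho/(\varrho+1)>1$. Subtracting consecutive equations shows that the system is equivalent to

$$
y_{l+1}=\chi y_l\quad(1\le l<d),\qquad \varrho=\chi+\dots+\chi^{d-1}. \tag{6}
$$

The last equation determines $d$, so all column weights are equal. The numbers $\log_\chi y_i$ are the required levels. They are integers after a common shift, because the base graph is connected.

Conversely, suppose that the common weight is $d$ and that levels $h(i)$ exist. The right side of the last equation in (6) exceeds $\varrho$ at $\varrho=1$ and stays bounded as $\varrho\to\infty$. So that equation has a solution $\varrho>1$, and $y_i=\chi^{h(i)}$ defines a balanced profile. ∎

## IV. SPA Messages on a Finite Tanner Graph

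### A. Comparison with Min-Sum

The identity $e^{-(x\boxplus y)}=(e^{-x}+e^{-y})/(1+e^{-x-y})$ and the tanh rule give, for all real inputs,

$$
e^{-\boxplus_jx_j}\le\sum_je^{-x_j},\qquad \Big|\mathop{\boxplus}_jx_j\Big|\le\min_j|x_j|. \tag{7}
$$

In particular, $\boxplus_jx_j\ge\min_jx_j-\ln q_{\max}$. Put $\kappa=d_{\max}\ln q_{\max}$. Given $\Lambda\ge\kappa+\max_v|L_v|$, define $\underline x=x-\Lambda$ and $\overline x=|x|+\Lambda$. Then (1), (3), (7) and comparison yield

$$
\underline x\ge\mathcal F\underline x,\qquad \overline x\le\mathcal F\overline x,\qquad |\underline x|\le\overline x\le2\Lambda N. \tag{8}
$$

A *corridor* is a triple $(M,\beta_1,\beta_2)$, where $M$ is a profile and $0<\beta_1<\beta_2$, such that for all types and all large times,

$$
\Pr\{X\notin[\beta_1M,\beta_2M]\}\le2e^{-cM}.
$$

**Lemma 1.** Every schedule has a corridor with $M=N$.

*Proof.* For $0<\xi\le1/2$, put

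$$
\phi=-\ln\mathbb Ee^{-\xi X},\qquad \psi=\ln\mathbb Ee^{\xi|X|}+\ln\mathbb Ee^{\xi|L|},
$$

where $L$ is a channel LLR. The branches of a tree are independent, $\mathbb Ee^{-\xi L}\le1$, and $z\mapsto z^\xi$ is subadditive. So (7) gives $\phi\ge\mathcal F\phi-\kappa$. Using (3), and the second inequality of (7) for $\psi$, we obtain

$$
\phi-\kappa\ge\mathcal F(\phi-\kappa),\qquad \psi\le\mathcal F\psi. \tag{9}
$$

Take $\xi=1/2$. By (2), there is $\beta_1>0$ such that $\phi-\kappa\ge\beta_1N$ on some window, and hence afterwards. Likewise, $\psi\le CN$. Markov's inequality bounds each of $\Pr\{X<\beta_1N\}$ and $\Pr\{X>(2C+\beta_1)N\}$ by $e^{-\beta_1N/2}$. ∎

### B. Cores and Clean Slots

Consider an $(R,k)$-sparse lifting, and put $R'=\lfloor R/2\rfloor$. Call a slot $(e,t)$ *clean* if the non-backtracking walks of length at most $2R'$ that start at its VN, and do not begin with $e$, all end at different nodes. The message in a clean slot with $t\le R'$ has the DE distribution.

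The *core* $K$ of a VN $v$ is obtained from its neighborhood of radius $2R$ by repeatedly deleting nodes of degree one other than $v$. It has two properties.

**(K1)** At most $2k$ nodes have degree at least three in $K$. Indeed, the sum of $\deg-2$ over $K$ is at most $2k-2$, and only $v$ can contribute a negative term.

**(K2)** Follow a chain of successive inputs from a slot at $v$, for at most $R'$ steps. Once the chain leaves $K$, it stays outside, and its slots whose VNs lie outside $K$ are clean. This holds because the deleted nodes form trees, each attached to $K$ by one edge.

Fix a corridor and a small $\epsilon\in(0,1/8]$. Put $T=\lfloor\epsilon R\rfloor$ and $\Lambda=2^{T/(2J)}$. Let $\mathcal E$ be the event that $\kappa+|L_v|\le\Lambda$ for all $v$, and that $\beta_1M\le x\le\beta_2M$ on all clean slots with $T\le t\le R'$. By (4) and a union bound,

$$
\Pr(\mathcal E^c)\le n\exp(-e^{cR}) \tag{10}
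$$

for large $R$. Also, as $R\to\infty$, $\Lambda/M\to0$ uniformly over times $t\ge T$.

### C. Balanced Schedules and Age-Dependent Scaling

**Lemma 2.** In an $(R,k)$-admissible lifting, generate a chain of inputs as follows. At each step, draw $i$ at random, with each choice having conditional probability at least $w>0$. Then choose $j$ by an arbitrary rule. After $l\le R'$ steps, the VN of the current slot lies in the core of the starting VN with probability at most $(1-w^{4k+2})^{\lfloor l/(4k+2)\rfloor}$.

*Proof.* By (K1), at most $2k$ VNs have all their edges in $K$. They contain no stopping set. So they can be listed as $u_1,\dots,u_r$, with $r\le2k$, such that each $u_h$ has a CN $f(u_h)$ adjacent to no later member of the list. Give $u_h$ rank $h$, and give every other VN rank zero. All other neighbors of $f(u_h)$ have rank below $h$.

Consider the following way of choosing CNs. The first step is arbitrary. At a VN $u$ of positive rank, choose $f(u)$, unless the chain arrived through $f(u)$, in which case choose arbitrarily. At a VN of rank zero in $K$, choose a CN outside $K$.

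Each arrival at $u$ through $f(u)$ increases the rank, so at most $r$ such arrivals occur in succession. A departure through $f(u)$ leads to a VN $u'$ of lower rank, and it does not arrive through $f(u')$. The descent therefore continues to rank zero. So these choices leave $K$ within $2r+2\le4k+2$ steps, whatever the choices of $j$.

In each block of $4k+2$ steps, the random choices follow this strategy with conditional probability at least $w^{4k+2}$. Property (K2) completes the proof. ∎

*Proof of Theorem 1(a).* Work on $\mathcal E$, for the corridor of Lemma 1. Let $\hat M$ be the balanced profile, and put $z=\underline x/\hat M$. The numbers $w_i=\hat M(s_{ij})/\hat M(s)$ do not depend on $j$, sum to one, and are bounded below. By (8),

$$
z(s)\ge\sum_iw_i\min_jz(s_{ij}). \tag{11}
$$

Start from any slot with time in $(R'-J,R']$. Draw $i$ with probability $w_i$, and take a minimizing $j$. Repeat until the time enters the window $[T,T+J)$. By (11), $z(s)$ is at least the expected value of $z$ at the final slot.

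The chain takes between $(R'-T)/J-2$ and $R'$ steps. By Lemma 2 and (K2), its final slot is clean except with probability $Ce^{-c_0R}$, where $c_0>0$ does not depend on $\epsilon$. At a clean final slot, $\underline x\ge1$ for large $R$. At any final slot, (8) gives $\underline x\ge-Ce^{C_0\epsilon R}$, where $C_0=1+\ln d_{\max}$. Moreover, $\hat M$ varies by a bounded factor over a window. So the expected value is positive when $\epsilon<c_0/C_0$ and $R$ is large.

Thus $\underline x\ge0$ on a whole window, and by comparison at all later times. For $t\ge R'$, (7) gives $\tilde L_t(v)\ge3\Lambda-|L_v|-\kappa>0$. The probability bound is (10). ∎

*Proof of Theorem 4.* Work on the same event $\mathcal E$, defined for the unscaled decoder. The two decoders agree before time $T+J$. Put $\Lambda'=\Lambda/(2^{1/J}-1)\ge\Lambda$. Every scaling factor is at least $2^{1/J}/(d_v-1)$. Hence, for $t\ge T+J$, (7) gives

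$$
x(s)-\Lambda'\ge\frac1{d_v-1}\sum_i\min_j2^{\tau_{ij}/J}\big(x(s_{ij})-\Lambda'\big).
$$

So $z=2^{-t/J}(x-\Lambda')$ satisfies (11) with $w_i=1/(d_v-1)$. On the window $[T,T+J)$, the function $x-\Lambda'$ obeys the same two lower bounds as $\underline x$ did. The preceding argument therefore gives $z\ge0$ on the window $(R'-J,R']$. By (11), this persists, and all total LLRs are positive from time $R'$ on. ∎

### D. Clean Messages beyond the Tree-Like Range

DE describes a clean slot only up to time $R'$. The next lemma extends its bounds to exponentially longer times, under any schedule.

**Lemma 3.** Fix a corridor $(M,\beta_1,\beta_2)$, an integer $k$, and $0<\delta<\beta_1$. If $\epsilon$ is small enough and $R$ is large, then in every $(R,k)$-sparse lifting, on $\mathcal E$,

$$
(\beta_1-\delta)M\le x\le(\beta_2+\delta)M
$$

on all clean slots with $T\le t\le e^{cR}$.

*Proof.* Let $t>R'$. Suppose that

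$$
\gamma_1M\le\underline x,\qquad \overline x\le\gamma_2M \tag{12}
$$

on all clean slots with times in $[T,t)$, where $\beta_1-\delta\le\gamma_1<\gamma_2\le\beta_2+\delta$. For $t=R'+1$, this holds with $\gamma_1=\beta_1-\delta/2$ and $\gamma_2=\beta_2+\delta/2$. We show that each further time step worsens the constants by at most $\eta=e^{-c_1R}$, for some $c_1>0$. The induction can then run for $\lfloor\delta/(2\eta)\rfloor$ steps, which proves the lemma.

Take a clean slot at time $t$, and unroll its inputs to depth $\lfloor R/(4J)\rfloor$. All times in this tree are at least $T$. Mark the slots whose VNs lie in the core of the root's VN. By (K2), the marked slots form a subtree, and every unmarked slot is clean and so satisfies (12).

A slot with two marked inputs is either the root, or gives a node of degree at least three in the core, namely its VN or one of its input CNs. Different slots give different nodes, because the root is clean. By (K1), there are at most $2k+1$ such slots. Hence a band of consecutive levels, of length proportional to $R$, contains none of them.

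Consider a marked path that crosses this band. By the pigeonhole principle, its part in the band contains two slots of the same type whose times differ by $lJ$, with $l\ge c_2R$. Here $c_2>0$ does not depend on $\epsilon$. Call the earlier slot $s'$ and the later one $s''$.

By (8), each inequality in (12) fails at $s'$ by at most $C\Lambda M(s')$. Between $s'$ and $s''$, all inputs off the path are unmarked. Since $\mathcal F$ is monotone and 1-Lipschitz in a single input, the amount of failure does not grow along the path. By (4), its value at $s''$ is at most

$$
C\Lambda M(s')\le C\Lambda2^{-c_2R}M(s'')\le\eta M(s''),
$$

provided that $\epsilon$ and $c_1$ are small.

Every path down from the root meets an unmarked slot or one of these slots $s''$. At all of them, (12) holds with constants $\gamma_1-\eta>0$ and $\gamma_2+\eta$. By (8), monotonicity and homogeneity, the same bounds hold at the root. ∎

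## V. Trapping Sets of Unbalanced Schedules

### A. A Failure Criterion

Let $\mathcal S$ be an ETS. A slot is *internal* if its VN belongs to $\mathcal S$. It is *external* if its edge leads from a VN outside $\mathcal S$ to a CN of $G(\mathcal S)$. Each of these CNs has an external edge, because the row weights are at least three.

For an internal slot $s$, put $W_i(s)=\min_jM(s_{ij})$. If its input CN in row $i$ is mis-satisfied, let $s_i$ be the unique internal input through that CN.

**Lemma 4.** Let $(M,\beta_1,\beta_2)$ be a corridor, and let $0<\gamma_1<\beta_1$ and $\gamma_2>\beta_2$. Suppose that a real function $\zeta$ on the internal slots satisfies, for $t\ge1$,

$$
\zeta(s)\le\sum_{i\text{ mis-satisfied}}\min\{\zeta(s_i),\gamma_1W_i(s)\}-\sum_{i\text{ unsatisfied}}\gamma_2W_i(s). \tag{13}
$$

Suppose also that some $v^*\in\mathcal S$ has no unsatisfied CN, and that $\zeta\ge0$ on all edges from other VNs of $\mathcal S$ into the CNs of $v^*$. Then $\mathcal S$ has the trapping property of Theorem 1(b), for some $\pi_0>0$.

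*Proof.* The external slots of an isolated copy are clean. Up to time $R'$, their messages depend only on LLRs in the attached trees. By the corridor bound and (4), we can choose $t_0\ge1$ and then $B_1$, both independent of $R$, such that the following hold together with probability at least $1/2$:

- all external messages with $t_0\le t\le R'$ lie in $[\beta_1M,\beta_2M]$;
- all external messages with $t<t_0+J$ have magnitude at most $B_1$.

Choose $B_2>\kappa+d_{\max}B_1+\max_{t<t_0+J}|\zeta|$. Call the copy *active* if these two conditions hold and $L_v\le-B_2$ for all its VNs. Different copies are active independently, each with probability at least

$$
\pi_0=\tfrac12\Pr\{L\le-B_2\}^{|\mathcal S|}>0.
$$

By (10), the probability that $\mathcal E$ holds and some copy is active is at least (5). Consider such a copy. By Lemma 3, its external messages lie in $[\gamma_1M,\gamma_2M]$ for $t_0\le t\le e^{cR}$.

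Before time $t_0+J$, every CN output into $\mathcal S$ has magnitude at most $B_1$, by (7). During this period, $\tilde L_t(v^*)<0$, and $-x\ge\zeta$ on the internal slots with $t\ge1$.

For later times we use induction. Since $\boxplus$ is odd in each argument, (7) shows that the output $y$ of a mis-satisfied CN obeys

$$
-y\ge\min\{-x(s_i),\gamma_1W_i(s)\}-\ln q_{\max}.
$$

The output of an unsatisfied CN obeys $-y\ge-\gamma_2W_i(s)$. As $-L_v>\kappa$, (1) and (13) give $-x(s)\ge\zeta(s)$. At $v^*$, the same bound gives $-\tilde L_t(v^*)\ge B_2-\kappa>0$. ∎

### B. The Slowest External Growth Rate

For a vector $m$ indexed by types and for $\lambda\ge1$, define

$$
(\mathcal F_\lambda m)(\alpha)=\sum_i\min_j\lambda^{-\tau_{ij}}m(i,j),
$$

where $(i,j)$ ranges over the input types of $\alpha$. The rate in the next lemma is a Collatz–Wielandt number in the sense of nonlinear Perron–Frobenius theory [20]. We do not assume that all types grow at the same rate.

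**Lemma 5.** There are $\lambda>1$, a positive vector $m\le\mathcal F_\lambda m$, and a nonempty set $\mathcal I$ of types such that $N(\alpha,t)\ge c\lambda^t$ for all $\alpha$, and $N(\alpha,t)\le C\lambda^t$ for $\alpha\in\mathcal I$.

*Proof.* Call $\lambda$ feasible if some positive $m$ satisfies $m\le\mathcal F_\lambda m$. The all-one vector shows that $2^{1/J}$ is feasible. The largest entry of $m$ shows that no value above $d_{\max}$ is feasible. Let $\lambda$ be the supremum of the feasible values.

We first show that $\lambda$ is feasible. Take feasible $\lambda_l\to\lambda$, with vectors $m_l$. Pass to a subsequence along which all ratios of entries converge in $[0,\infty]$. Types whose ratio has a finite positive limit form a class, and the classes are ordered by size. Let $r(\alpha)$ be the position of the class of $\alpha$ in increasing order. Let $\bar m(\alpha)>0$ be the limit of the ratio of $m_l(\alpha)$ to a fixed entry of its class.

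Divide the inequality for $\alpha$ by that fixed entry and take the limit. We obtain the inequality for $\bar m(\alpha)$ at $\lambda$, with the entries of lower classes replaced by $0$ and those of higher classes by $\infty$. It remains true if the zeros are replaced by positive numbers, and the infinities by numbers at least $\lambda^J\bar m(\alpha)$. Hence $m(\alpha)=Z^{r(\alpha)}\bar m(\alpha)$ satisfies all the inequalities when $Z$ is large.

Now choose a positive $m\le\mathcal F_\lambda m$ with the fewest equalities, and let $\mathcal I$ be the set where equality holds. This set is nonempty, since otherwise $\lambda$ could be increased.

Put $m'=\mathcal F_\lambda m$. Then $m\le m'\le\mathcal F_\lambda m'$. Since $\mathcal F_\lambda$ is superadditive, $m+m'$ also satisfies the inequalities, strictly wherever $m$ or $m'$ does. By the choice of $m$, it follows that $\mathcal F_\lambda m'=m'=\mathcal F_\lambda m$ on $\mathcal I$. So for $\alpha\in\mathcal I$ and every $i$, the minima for $m$ and $m'$ agree. An index $j(i)$ that minimizes for $m'$ therefore minimizes for $m$ and satisfies $m'(i,j(i))=m(i,j(i))$. The last equality means that $(i,j(i))\in\mathcal I$.

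Induction on $N(s)\le\sum_iN(s_{i,j(i)})$ now gives $N\le Cm\lambda^t$ on $\mathcal I$. Comparison gives $N\ge cm\lambda^t$ everywhere. ∎

### C. Proof of Theorem 1(b)

We build a codeword whose internal messages grow faster than $\lambda^t$, and then break one of its parity checks. We use two standard facts.

- In a finite connected multigraph of minimum degree at least three, any directed edge can be reached from any other by a non-backtracking walk [21].
- Every finite connected graph has finite connected covers of arbitrarily large girth, by the residual finiteness of free groups.

*Step 1: a codeword that uses every transition.* By the first fact, some non-backtracking walk in the base graph contains every path of the form column $j$, row $i$, column $j'$, with $j\ne j'$. We may assume that it starts and ends at columns. Unroll it into a simple path with, say, $h$ VNs. Add new VNs until each column has $2h$ of them.

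Fix a row $i$. The number of VNs that still need a CN in this row is even. They come from at least three columns, each contributing between $h$ and $2h$, so no column contributes more than half. They can therefore be paired so that the two VNs of each pair lie in different columns. Join each pair by a new CN.

Do this for all rows, and let $H$ be the component containing the path. Every VN of $H$ has all its CNs, every CN has degree two, and every transition $(j,i,j')$ occurs.

*Step 2: its growth rate.* Take $\lambda$, $m$ and $\mathcal I$ from Lemma 5. Define a matrix $\mathbf A_H$ indexed by the edges of $H$. Its $(e,e')$ entry is $\lambda^{-\tau}$ if $e'$ is an input of $e$ with age $\tau$, and zero otherwise. Thus $\mathbf A_H$ is the transition matrix of the linear model, discounted by $\lambda$ per time step. It is irreducible, by the first fact applied to the multigraph whose edges are the CNs of $H$.

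Regard $m$ as a vector on the edges of $H$. Then

$$
\mathbf A_Hm\ge\mathcal F_\lambda m\ge m.
$$

If $\mathbf A_Hm=m$, then $m\lambda^t$ is a profile and every input used in $H$ attains its minimum. Since $H$ uses every transition, the schedule would be balanced. Hence $\mathbf A_Hm\ne m$. Multiplying by the positive left Perron vector shows that the spectral radius $r_H$ of $\mathbf A_H$ exceeds one. Let $\mathbf u>0$ be a right Perron vector.

*Step 3: breaking a check.* Choose $(i_0,j_0)\in\mathcal I$, and two other columns $j,j'$ of row $i_0$. Take the corridor of Lemma 1, and put $\gamma_1=\beta_1/2$ and $\gamma_2=2\beta_2$. By Lemma 5, there are constants $a_1,a_2>0$ such that

- $\gamma_1W_i(s)\ge a_1\lambda^t$ for all $s$ and $i$;
- $\gamma_2W_{i_0}(s)\le a_2\lambda^t$ whenever a VN of column $j$ or $j'$ reads row $i_0$.

Scale $\mathbf u$ so that its entries are at most $a_1$. Choose $g\ge1$ with

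$$
2(a_1+a_2)\lambda^{-g}\le(r_H-1)\min_e\mathbf u(e). \tag{14}
$$

Replace $H$ by a finite connected cover of girth greater than $4g+6$. The lifted vector still satisfies $\mathbf A_H\mathbf u=r_H\mathbf u$. Pick a CN $f_0$ in row $i_0$ that joins columns $j$ and $j'$, and split it into two CNs of degree one.

Let $\mathbf A$ be $\mathbf A_H$ with the transitions through $f_0$ removed. Let $\mathbf b$ be the indicator vector of the edges that have $f_0$ as an input CN. Then $\mathbf A\mathbf u\ge r_H\mathbf u-a_1\mathbf b$. By the girth condition, at most one chain of $g$ inputs leads from a given edge to each of the two neighbors of $f_0$. So every entry of $\mathbf A^g\mathbf b$ is at most $2\lambda^{-g}$. Define

$$
\mathbf z=\mathbf u-(a_1+a_2)\sum_{l=0}^{g-1}\mathbf A^l\mathbf b.
$$

Telescoping and (14) give

$$
\mathbf A\mathbf z-a_2\mathbf b-\mathbf z\ \ge\ (r_H-1)\mathbf u-(a_1+a_2)\mathbf A^g\mathbf b\ \ge\ 0. \tag{15}
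$$

Put $\zeta(e,t)=\mathbf z(e)\lambda^t$. Since $\mathbf z\le a_1$, each minimum in (13) equals $\zeta(s_i)$. Thus (15) implies (13).

By the girth condition, there is a VN $v^*$ at distance $2g+3$ from $f_0$. On the edges entering its CNs, the sum in the definition of $\mathbf z$ vanishes, so $\zeta>0$ there. Let $\mathcal S$ be the VN set of the component of $v^*$ after the split. It is a LETS with one or two unsatisfied CNs.

A stopping subset of $\mathcal S$ would contain both neighbors of each degree-two CN that it touches. By connectedness it would equal $\mathcal S$, which has a CN of degree one. So $\mathcal S$ contains no stopping set. Lemma 4 completes the proof. ∎

### D. A Small TS for Every Column Order

Let the base matrix be all-one of size $d\times q$, with a column layered schedule and $J=q$. Put $D=d-1$ and $Q=q-1$. The inputs at each CN have ages $1,\dots,Q$, and the DE distribution depends only on $t$. The following sharper form of Lemma 1 is proved in the Appendix.

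**Lemma 6.** There is a positive nondecreasing sequence $(M_t)_{t\in\mathbb Z}$ with $M_{t+Q}=DM_t$ such that $(M,1-\delta,1+\delta)$ is a corridor for every $\delta\in(0,1)$.

*Proof of Theorem 3.* The set $\mathcal S_d$ contains no stopping set, by the argument just given. Take $\delta=0.05$, $\gamma_1=0.9$ and $\gamma_2=1.1$.

List the update times of the two columns of $\mathcal S_d$ in increasing order as $(t_l)_{l\in\mathbb Z}$. The two columns alternate, so the internal inputs of a slot at time $t_l$ have time $t_{l-1}$. At time $t_l$, every $W_i$ equals $V_l:=M_{t_l-Q}$.

For any column order, $t_l-t_{l-1}\le Q$ and $t_l-t_{l-4}=2q\le3Q$. Hence $V_l\le DV_{l-1}$ and $V_l\le D^3V_{l-4}$. For $D\ge4$ we have $D^3\le\frac45(D-1)^4$, and therefore, for all $r\ge0$,

$$
V_l/V_{l-r}\le D^{\,r-\lfloor r/4\rfloor}\le\tfrac45(D-1)^{r+1}.
$$

Define $Y_l=\gamma_1\inf_{r\ge0}(D-1)^rV_{l-r}$. Then

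$$
Y_l=\min\{\gamma_1V_l,(D-1)Y_{l-1}\},\qquad (D-1)Y_l\ge\tfrac54\gamma_1V_l\ge\gamma_2V_l. \tag{16}
$$

Set $\zeta=0$ on the edges leaving $v_1$ and $w_1$. On all other internal edges, set $\zeta=(D-1)Y_l$ at time $t_l$. By (16), a mis-satisfied CN contributes zero to (13) if its internal input comes from $v_1$ or $w_1$, and contributes $Y_l$ otherwise.

Every other VN shares a CN with exactly one of $v_1,w_1$. For its slots, the right side of (13) is thus at least $(D-1)Y_l$. The VNs $v_1$ and $w_1$ share no CN. For their slots, the right side is at least $(D-1)Y_l-\gamma_2V_l\ge0$. So (13) holds, and Lemma 4 applies with $v^*=v_2$. ∎

## VI. Codes and Ensembles

**Lemma 7.** There is $\omega\in(0,1)$, depending only on $\mathbf H_b$, such that the following hold with $R=\lfloor\omega\ln p\rfloor$.

(a) For each fixed $k$, a uniformly random lifting is $(R,k)$-sparse except with probability $O(p^{1-k/2})$.

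(b) Fix a finite, possibly empty, list of ETSs that contain no stopping sets. Plant at most $p^{1/4}$ copies of each, all disjoint, and complete the permutations uniformly at random. There is a fixed $k$ such that, with probability tending to one, the lifting is $(R,k)$-sparse, the copies are isolated, and there is no stopping set of size at most $R$.

*Proof.* Explore the graph breadth first from a VN, out to distance $5R$. Choose $\omega$ so that this reveals at most $p^{1/8}$ edges for large $p$. Given the past, the far end of a new random edge is uniform over at least $p/2$ nodes. Call the edge a *collision* if that end was seen before or is planted.

In (a), each edge is a collision with conditional probability $O(p^{-7/8})$. The number of independent cycles is at most the number of collisions. The probability of $k+1$ collisions is $O(p^{-3(k+1)/4})$, and a union bound over starting VNs proves (a).

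In (b), the conditional probability of a collision is $O(p^{-3/4})$. An exploration has at least one collision with probability $O(p^{-5/8})$, and at least two with probability $O(p^{-5/4})$. So, with probability tending to one, no exploration has two collisions, and none that starts in a planted copy has any.

Each explored graph then either has at most one cycle, or is contained in one copy with trees attached. This gives sparsity and isolation. A connected stopping set of size at most $R$ would lie in one explored graph. Its subgraph has no leaves and at least two independent cycles, so it would lie in a planted copy. This is impossible. ∎

*Proof of Corollary 1.* By Lemma 7(b) with the empty list, the expurgation removes a vanishing fraction of the liftings. If the schedule is balanced, then Theorem 1(a) and Lemma 7(a) give

$$
\bar P_f\le O(p^{1-k/2})+\exp(-n^{c})
$$

for each fixed $k$ and large $n$, with $c$ depending on $k$. This proves the first claim.

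Otherwise, take $\mathcal S$ from Theorem 1(b), and let $e_0$ be the number of edges of $G(\mathcal S)$. A specified copy is present with probability at least $p^{-e_0}$. Given that it is present, Lemma 7(b) shows that, with probability tending to one, the lifting survives the expurgation and satisfies the hypotheses of Theorem 1(b) with $\nu=1$. Since $\ell J\le e^{cR}$ for large $n$, we obtain $\bar P_f\ge\pi_0p^{-e_0}/2$. ∎

*Proof of Corollary 2.* By Theorem 2(a), each of the finitely many column orders has a TS as in Theorem 1(b). Plant $\lfloor p^{1/4}\rfloor$ copies of each, and choose a lifting with the properties in Lemma 7(b). It is $(R,k)$-admissible for large $p$, and $e^{cR}$ grows as a positive power of $n$. Theorem 1(a) applies to flooding by Theorem 2(b), and (5) applies to each column order. For the last statement, plant only $\mathcal S_d$ and use Theorem 3. ∎

## VII. Conclusion

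For binary base matrices with all weights at least three, and SNRs above the DE threshold, balance decides whether non-saturating SPA has a trapping-set floor on locally sparse liftings without small stopping sets. Flooding is balanced on variable-regular base matrices, and row layering is balanced on some of them. Column layering is never balanced. Optimizing the column order, as in [11], can lower the floor of a given code, but no order removes the polynomial floor of the expurgated ensemble. Age-dependent scaling restores the guarantee of a balanced schedule while keeping the update order.

The results are asymptotic and do not estimate the floor of a particular short code. The codes of Section VI use general permutations, and columns of weight one or two are not covered. We prove that the trap lasts for a positive power of $n$ iterations, and we leave open whether it lasts forever.

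## Appendix: Proof of Lemma 6

Put $u_t=\mathbb E|X_t|+\mathbb E|L|$. By (3) and (7), $u_t\le Du_{t-j}$ for $1\le j\le Q$. Hence $u_{t+lQ}/D^l$ is eventually nonincreasing in $l$. Call its limit $M_t$. Then $M_{t+Q}=DM_t$, and the case $j=Q-1$ gives $M_t\le DM_{t-Q+1}=M_{t+1}$.

Here $N_t=D^{\lceil t/Q\rceil}$ for $t\ge1$, and Lemma 1 gives $u_t\ge cN_t$. So $M$ is positive, it is a profile, and $u_t/M_t\to1$. Fix $\delta\in(0,1)$, and use $\phi$ and $\psi$ from Lemma 1.

*Upper tail.* Choose a window on which $u\le(1+\delta/4)M$. Since $\psi/\xi\to u$ as $\xi\to0$, there is $\xi\in(0,1/2]$ with $\psi\le\xi(1+\delta/2)M$ on this window. By (9) and comparison, this holds at all later times. Therefore

$$
\mathbb E\exp\big(\xi(|X_t|-(1+\delta)M_t)\big)\le e^{-\xi\delta M_t/2}.
$$

This gives the required upper tail bound. Since $\delta$ is arbitrary, it also gives $\mathbb E(|X_t|/M_t-1)_+\to0$. Together with $\mathbb E|X_t|/M_t\to1$, this shows that $|X_t|/M_t\to1$ in probability. By (2), $\Pr\{X_t<0\}\to0$, so $X_t/M_t\to1$ in probability.

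*Lower tail.* Put $B=2(\kappa+1)/\delta$ and $\xi=B/M_{t_1}$, where $t_1$ is large enough that $\xi\le1/2$. On the window $[t_1,t_1+q)$ we have $B\le\xi M_t\le DB$.

Let $t_1\to\infty$. The contribution of $\{X_t\ge0\}$ to $\mathbb Ee^{-\xi X_t}$ is $e^{-\xi M_t}+o(1)$, by bounded convergence. The contribution of $\{X_t<0\}$ is at most $\mathbb Ee^{-X_t/2}$, which tends to zero by (2). So we can fix $t_1$ such that, on its window,

$$
\phi-\kappa\ge\xi M-1-\kappa\ge(1-\delta/2)\,\xi M.
$$

By (9) and comparison, $\phi-\kappa\ge(1-\delta/2)\xi M$ at all later times. Markov's inequality then gives $\Pr\{X_t<(1-\delta)M_t\}\le e^{-\xi\delta M_t/2}$. ∎
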